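\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algcompatible}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sg}{sg}

\title{Screening and truncating nested Monte Carlo Sobol' index
estimators to attain the minimax trade-off between explorations and
repetitions in stochastic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sobol' indices of a stochastic model are usually estimated by
exploring $n$ input values and repeating the model $m$ times at each of
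them. Kouye and Mazo bounded the mean squared error of a regularized
estimator by a multiple of $1/n+(\rho/m)^2+h^2$, where $\rho$ is the
variance of the intrinsic noise and $h$ is fixed. Bias corrections remove
the second term, but their guarantees need a fourth moment of the noise.
We determine the smallest mean squared error that any estimator can
guarantee when the quantity of interest has $q\ge4$ moments and the noise
has $r\in[2,4]$ moments. The result is exact up to constant factors, for
every $n$, every $m\ge2$ and every noise level. It is attained by
discarding noisy explorations and truncating one factor in each product.
If the noise is only known to have variance at most $\rho$, the bound
above becomes $1/n+(\rho/m)^{3-4/q}$, and the optimal rate for a budget
$T=nm$ is $T^{-(3q-4)/(4q-4)}$. The optimal allocation is given for all
$q$ and $r$; it changes form at $r=3-4/q$. For every $r<4$, the plug-in
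estimator and its usual bias correction are suboptimal by a power of $T$.
\end{abstract}

\section{Introduction}

A stochastic model returns different outputs when it is run twice with the
same inputs. Its global sensitivity analysis is therefore often carried
out on a deterministic quantity of interest (QoI), such as the conditional
expectation of the output. The QoI is not observed, and two nested Monte
Carlo loops are used to estimate its Sobol' indices: $n$ input values are
drawn (the explorations) and $m$ runs are made at each of them (the
repetitions). One would like to know what accuracy these data allow, and
how a budget $T=nm$ should be divided.

Two approaches have been followed. The first one substitutes the average
of the repetitions for the QoI. This creates a bias of order $1/m$ and
leads to the rate $T^{-2/3}$ of nested simulation \citep{gordy}. For
Sobol' indices, \citet{mazo} proved central limit theorems, and
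\citet[Theorem~1]{km} bounded the mean squared error (MSE). After adding a
fixed $h>0$ to the denominator of the estimator, they obtained
\begin{equation}\label{eq:km}
 \mathrm{MSE}\le \bar C\Big(\frac1n+\Big(\frac\rho m\Big)^2+h^2\Big)
 \qquad\text{as } n,m\to\infty,
\end{equation}
where $\rho$ is the mean conditional variance of the output. Their stated
hypothesis is that the QoI has sixteen moments; their proof also uses
sixteen moments of the output. They asked whether $h$ can be made to
vanish, and for a minimax lower bound.

The second approach removes the bias. For the variance of a conditional
expectation, \citet{sun} gave an unbiased estimator with MSE of order
$1/T$ and a bounded number of repetitions. \citet{goda} reached the same
rate with the pick-freeze scheme \citep[see][]{janon}, and \citet{zhang}
with a split jackknife. To our knowledge these are the best available
results. They rest on fourth moments, because they average products of two
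outputs. Such products have infinite variance as soon as the conditional
variance of the output is not square integrable. This can happen with
Gaussian noise and a bounded QoI, if a small part of the input space is
very noisy.

We know of no optimality result for this problem below the fourth moment.
Truncation is a classical remedy for heavy tails \citep[see][]{lugosi},
and \citet{heinrich} found the complexity of computing a mean under
different moment conditions on the outer and inner variables. These works
concern linear functionals. A Sobol' index is built from quadratic ones,
for which the number of repetitions plays a different role.

In this paper, we find the minimax MSE as a function of $n$, $m$ and the
noise level, for noises with $r\in[2,4]$ moments. At $r=2$ the result
sharpens \eqref{eq:km} under weaker assumptions, and answers both
questions of Kouye and Mazo. At $r=4$ it contains the known rate $1/T$.
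For all $r<4$ it shows that the trade-off between explorations and
repetitions belongs to the problem, since no estimator escapes it. The
lower bound uses two fuzzy hypotheses \citep[Chapter~2]{tsybakov} on
random piecewise constant models, a device that goes back to
\citet{bakhvalov}, and matched moments as in \citet{lepski} and
\citet{cai}. Its new ingredient is a telescoping construction over noises
with jumps of geometrically varying sizes.

Section~\ref{sec:context} sets up the problem. Section~\ref{sec:nested}
presents the regularization method for a general nested estimator.
Section~\ref{sec:sobol} contains the main theorem and the optimal
allocation. An algorithm and illustrations follow in
Sections~\ref{sec:algo} and~\ref{sec:illus}. Proofs are given after the
conclusion.

\section{Sobol' indices of stochastic models}\label{sec:context}

Let $\X=(X_1,\dots,X_p)$ have independent components, and let $Z$ be
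independent of $\X$. A run at $x$ returns $\varphi(x,Z)$, with a fresh and
unobserved copy of $Z$. The QoI is $Q(x)=\E\varphi(x,Z)$. For
$u\subset\{1,\dots,p\}$, let $\X'$ be obtained from $\X$ by keeping $\X_u$
and redrawing the other components. The Sobol' index of $\X_u$ is
\[
 S_u=\frac{\Var\E[Q(\X)\mid\X_u]}{\Var Q(\X)}
    =\frac{\theta_3-\theta_2^2}{\theta_1-\theta_2^2},
\]
where $\theta_1=\E Q(\X)^2$, $\theta_2=\E Q(\X)$ and
$\theta_3=\E Q(\X)Q(\X')$. Total indices are of the form $1-S_{\sim u}$
and need no separate treatment.

The data are those of \citet{km}: $n$ independent copies
$(\X^{(i)},\X'^{(i)})$ of $(\X,\X')$, and $m$ runs at each of these $2n$
points. Writing $\widehat Q_m$ for the average of the runs at a point, the
plug-in estimator of $\theta=(\theta_1,\theta_2,\theta_3)$ is
\begin{equation}\label{eq:plugin}
 \check\theta=\frac1n\sum_{i=1}^n\Big(\widehat Q_m(\X^{(i)})^2,\
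 \widehat Q_m(\X^{(i)}),\
 \widehat Q_m(\X^{(i)})\widehat Q_m(\X'^{(i)})\Big).
\end{equation}

Throughout, $2\le r\le4\le q<\infty$ and $\kappa\ge2$ are fixed. For
$\sigma>0$, let $\mathcal M(\sigma)$ be the set of all models such that
\[
 \Var Q(\X)\ge1,\qquad \E|Q(\X)|^q\le\kappa^q,\qquad
 \E|\varphi(\X,Z)-Q(\X)|^r\le\sigma^r .
\]
The first condition fixes the unit of the output. No smoothness is
assumed, and the law of the noise may depend on $x$ in any way. When
$r=2$, the last condition reads $\E\Var[\varphi(\X,Z)\mid\X]\le\sigma^2$.
The minimax MSE is
\[
 \mathcal R^*(n,m,\sigma)=\inf_{\widehat S}\ \sup_{\mathcal M(\sigma)}\
 \E(\widehat S-S_u)^2,
\]
where the infimum runs over all measurable functions of the data.

We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on
$(q,r,\kappa)$, and $x\asymp y$ if $x\lesssim y\lesssim x$. In particular,
constants never depend on $n$, $m$ or $\sigma$.

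\section{Nested Monte Carlo estimation with few moments}\label{sec:nested}

Let $\xi$ and $\zeta$ be independent, and put
$Q_j=\E[\varphi_j(\xi,\zeta)\mid\xi]$ for $j=1,2$. We wish to estimate
$\vartheta=\E Q_1Q_2$. Each component of $\theta$ has this form with
$\xi=(\X,\X')$; for $\theta_2$, take $\varphi_2\equiv1$.

\begin{assumption}\label{ass}
For $j=1,2$, $\E|Q_j|^q\le\kappa^q$ and
$\E|\varphi_j(\xi,\zeta)-Q_j|^r\le\sigma^r$.
\end{assumption}

\subsection{Two kinds of inner errors}

By Rosenthal's inequality (Appendix~\ref{app:ros}), the error of an
average of $m$ repetitions has an $r$th moment of order at most
$\alpha+\beta$, where
\begin{equation}\label{eq:ab}
 \alpha=\frac{\sigma^r}{m^{r/2}},\qquad
 \beta=\frac{\sigma^r}{m^{r-1}}\le\alpha .
\end{equation}
The term $\alpha$ comes from explorations at which most runs are noisy.
The term $\beta$ comes from isolated large runs. Although $\beta$ is the
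smaller one, it cannot be neglected. Indeed, an error of the first kind
can be foreseen from other repetitions at the same point, whereas an error
of the second kind cannot. The two kinds will be treated separately.

\subsection{A regularization method to address heavy-tailed repetitions}

Let $m\ge2$ and $k=\lfloor(m+2)/4\rfloor$, so that $m/5\le k$ and
$2(2k-1)\le m$. A \emph{block} is a list $Y_1,\dots,Y_{2k-1}$ of
repetitions at one point. Let $\overline Y$ be the average of the first
$k$ of them. Let $D$ be the sum of the squared deviations of the other
$k-1$ from their own average, with $D=0$ if $k=1$. For $s>0$, the
\emph{screened mean} of the block is
\begin{equation}\label{eq:screen}
 I\,\overline Y,\qquad\text{where } I=\one\{D\le k^2s^2\}.
\end{equation}
Thus $\overline Y$ is discarded when an independent estimate of its
standard error exceeds $s$.

Draw $n$ independent copies $\xi^{(i)}$ of $\xi$. For each of them, draw
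one block for $\varphi_1$ and, independently, one block for $\varphi_2$.
Denote their screened means by $A_i$ and $B_i$. With
$[y]_\tau=\max(-\tau,\min(y,\tau))$, put
\begin{equation}\label{eq:est}
 \widehat\vartheta=\frac1n\sum_{i=1}^nA_i\,[B_i]_\tau .
\end{equation}
Only one factor is truncated. In the bias, the truncation error is then
multiplied by $Q_1$, which has $q$ moments, and not by a second truncation
error.

\begin{proposition}\label{prop:main}
Under Assumption~\ref{ass}, for all $n\ge1$, $m\ge2$ and $s,\tau>0$,
\[
 \E(\widehat\vartheta-\vartheta)^2\lesssim
 \frac Wn+\Big(\frac W{s^4}\Big)^{2-4/q}
 +\tau^2\Big(\frac W{\tau^4}\Big)^{2-2/q},
 \qquad W=1+\alpha s^{4-r}+\beta\tau^{4-r}.
\]
\end{proposition}

The three terms are the variance, the squared bias due to screening, and
the squared bias due to truncation.

\section{Application to the minimax estimation of Sobol' indices}
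\label{sec:sobol}

Define
\begin{align*}
 R_1&=\Big(\frac{\sigma^4}{nm^2}\Big)^{\frac{2r(q-2)}{qr+4q-4r}},&
 R_2&=\bigg(\frac1{n^{qr-q-r}}
 \Big(\frac{\sigma^r}{m^{r-1}}\Big)^{3q-4}\bigg)^{\frac2{qr+2q-2r}},
\end{align*}
and
\[
 R=\min\{1,\ \max(1/n,R_1,R_2)\}.
\]
With a target error $\delta\in[n^{-1/2},1]$ we associate the thresholds
\begin{equation}\label{eq:thr}
 s_\delta=\big(n\,\delta^{\frac{q-4}{q-2}}\big)^{1/4},\qquad
 \tau_\delta=\big(n^{q-1}\delta^{q-2}\big)^{\frac1{3q-4}}\ge1 .
\end{equation}
Let $A_i$ and $B_i$ be the screened means of two disjoint blocks at
$\X^{(i)}$, and $B_i'$ that of a block at $\X'^{(i)}$. Put
\begin{equation}\label{eq:sobolest}
 \widehat\theta=\frac1n\sum_{i=1}^n
 \big(A_i[B_i]_\tau,\ A_i,\ A_i[B_i']_\tau\big),\qquad
 \widehat S_u=\bar g(\widehat\theta).
\end{equation}
Here $\bar g(x)$ is the projection of $(x_3-x_2^2)/(x_1-x_2^2)$ onto
$[0,1]$ if $x_1>x_2^2$, and $\bar g(x)=0$ otherwise. Nothing is added to
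the denominator.

\begin{theorem}\label{thm}
Let $n\ge1$, $m\ge2$ and $\sigma>0$.
\begin{enumerate}
\item[(a)] With $s=s_\delta$, $\tau=\tau_\delta$ and $\delta=\sqrt R$,
every model of $\mathcal M(\sigma)$ satisfies
\[
 \E(\widehat S_u-S_u)^2\lesssim R .
\]
\item[(b)] Suppose that at least one input in $u$ and one input outside
$u$ have continuous distribution functions. Then no estimator does better:
\[
 \mathcal R^*(n,m,\sigma)\asymp\min\Big\{1,\ \frac1n+R_1+R_2\Big\}.
\]
\end{enumerate}
\end{theorem}

The condition of part (b) is assumed from now on. The terms $R_1$ and
$R_2$ are the costs of the two kinds of inner errors. For $r=4$, the sum
is of order $(1+\sigma^4/m^2)/n$, in agreement with \citet{sun}. The other
endpoint is to be compared with \eqref{eq:km}.

\begin{corollary}\label{cor:two}
For $r=2$ and $\rho=\sigma^2$,
\[
 \mathcal R^*(n,m,\sigma)\asymp
 \min\Big\{1,\ \frac1n+\frac\rho m
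 \Big(\frac\rho{nm}\Big)^{\frac{q-2}{2q-2}}\Big\}
 \lesssim\frac1n+\Big(\frac\rho m\Big)^{3-4/q}.
\]
\end{corollary}

Thus four moments of the QoI and two moments of the noise suffice for
$\widehat S_u$ to satisfy \eqref{eq:km}, with $h=0$ and at every sample
size. With sixteen moments of the QoI, $(\rho/m)^2$ improves to
$(\rho/m)^{11/4}$.

\begin{remark}
The proof of the lower bound uses only two properties of the $2n$ points:
they are chosen independently of the model, and the continuous input
outside $u$ takes almost surely distinct quantile levels at them. It
therefore also applies when the two input samples are independent Latin
hypercubes.
\end{remark}

Since Theorem~\ref{thm} is two-sided, minimizing $R$ gives an allocation
that is optimal for the problem, whatever the estimator. Put
\[
 a_1=\frac{q(4-r)}{r(4q-8)},\qquad a_2=\frac{q(4-r)}{(r-1)(6q-8)},
\]
and
\begin{equation}\label{eq:mopt}
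 m_{opt}(T)=\Big\lceil\max\Big\{2,\
 \big(\sigma^2T^{a_1}\big)^{\frac1{1+a_1}},\
 \big(\sigma^{\frac r{r-1}}T^{a_2}\big)^{\frac1{1+a_2}}\Big\}\Big\rceil .
\end{equation}

\begin{corollary}\label{cor:alloc}
For all $T\ge2$ and $\sigma>0$,
\[
 \min_{n\ge1,\ m\ge2,\ nm\le T}\mathcal R^*(n,m,\sigma)
 \asymp\min\Big\{1,\frac{m_{opt}(T)}T\Big\}.
\]
If $m_{opt}(T)\le T$, this order is attained by $\widehat S_u$ with
$m=m_{opt}(T)$, $n=\lfloor T/m\rfloor$ and
\begin{equation}\label{eq:universal}
 s=n^{\frac q{8q-16}},\qquad\tau=n^{\frac q{6q-8}} .
\end{equation}
\end{corollary}

For fixed $\sigma$, the optimal MSE is of order $T^{-\gamma}$ and
$m_{opt}(T)$ is of order $T^{1-\gamma}$, where
\begin{equation}\label{eq:gamma}
 \gamma=\frac1{1+\max(a_1,a_2)} .
\end{equation}
When $r<4$, we have $a_2>a_1$ if and only if $r<3-4/q$. Below this value,
isolated large runs dictate the allocation. Above it, noisy explorations
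do. For $r=2$ we get $\gamma=(3q-4)/(4q-4)$. The customary order
$m\asymp T^{1/3}$ is optimal only at the corner $q=4$, $r=2$. In all other
cases it spends too much on repetitions.

\section{An algorithm that attains the optimal trade-off}\label{sec:algo}

Algorithm~\ref{algo} implements Corollary~\ref{cor:alloc}. It makes at
most $2T$ runs, and its computing time is linear in that number.

\begin{algorithm}[ht]
\caption{Screened and truncated estimation of a Sobol' index}\label{algo}
\textbf{Inputs:} $u$, $q$, $r$, $\sigma$, and a budget $T\ge m_{opt}(T)$
\begin{algorithmic}[1]
\STATE $m\gets m_{opt}(T)$, $n\gets\lfloor T/m\rfloor$,
       $k\gets\lfloor(m+2)/4\rfloor$
\STATE Set $s$ and $\tau$ by \eqref{eq:universal}
\FOR{$i=1,\dots,n$}
\STATE Draw $(\X^{(i)},\X'^{(i)})$
\STATE Run two blocks at $\X^{(i)}$ and one block at $\X'^{(i)}$
\STATE Form their screened means $A_i,B_i,B_i'$ by \eqref{eq:screen}
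\ENDFOR
\STATE Return $\widehat S_u$ given by \eqref{eq:sobolest}
\end{algorithmic}
\end{algorithm}

The parameters $r$ and $\sigma$ serve only to choose $m$. The thresholds
\eqref{eq:universal} correspond to $\delta=n^{-1/2}$ and do not involve
them. Hence, once $n$ and $m$ are given, a single estimator has MSE of
order $1/n$ on every class for which $R_1,R_2\le1/n$. For instance, it
does so on the class with $r=4$ whenever $m\ge\max(2,\sigma^2)$. The
regularization therefore costs no more than a constant factor when the
tails are light.

\section{Illustrations}\label{sec:illus}

We compare the optimal rates with those of the two usual estimators. The
first is the plug-in estimator \eqref{eq:plugin}. The second is its bias
correction in the manner of \citet{sun}, which subtracts
$(nm)^{-1}\sum_iV_i$ from $\check\theta_1$, where $V_i$ is the unbiased
sample variance of the runs at $\X^{(i)}$. Both are allowed the projection
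$\bar g$ and a shift of the denominator.

\begin{proposition}\label{prop:usual}
Let $n\ge1$, $m\ge2$, $h\ge0$ and
$\check S_u=\bar g(\check\theta+(h,0,0))$, with or without the bias
correction. Then
\[
 \sup_{\mathcal M(1)}\E(\check S_u-S_u)^2\gtrsim(nm)^{-r/4}.
\]
\end{proposition}

By \eqref{eq:gamma}, $\gamma\ge2r/(r+4)$, which exceeds $r/4$ for every
$r<4$. Both estimators thus lose a power of $T$, whatever the allocation.
Table~\ref{tab} gives some values.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|ccc}
 & usual estimators & \multicolumn{3}{c}{Algorithm~\ref{algo} (optimal)}\\
 $r$ & (at best) & $q=4$ & $q=16$ & $q\to\infty$\\ \hline
 $2$   & $1/2$ & $2/3$   & $11/15$ & $3/4$\\
 $5/2$ & $5/8$ & $10/13$ & $11/13$ & $6/7$\\
 $3$   & $3/4$ & $6/7$   & $21/23$ & $12/13$\\
 $4$   & $1$   & $1$     & $1$     & $1$
\end{tabular}
\caption{Exponent of $1/T$ in the worst-case MSE.}\label{tab}
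\end{table}

\section{Conclusion}

The minimax MSE of a Sobol' index estimated from $n$ explorations and $m$
repetitions was determined up to constant factors, for every moment
condition on the noise between the second and the fourth. It is attained
by a simple modification of the nested estimator, and it yields the
optimal allocation of the budget. Our lower bounds concern designs with a
common number of repetitions. Multilevel \citep{giles} and sequential
designs lie outside their scope. The best constants, and the choice of $m$
when $q$, $r$ and $\sigma$ are unknown, are not addressed here.

\appendix

\section{Proof of Proposition~\ref{prop:main}}

The next lemma says that screening gives a fourth moment to the errors of
the first kind.

\begin{lemma}\label{lem:screen}
Consider a block whose runs are, given $\xi$, independent copies of $Y$
with mean $Q$, and suppose that $\E|Y-Q|^r\le\sigma^r$. Then
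$\PP(I=0)\lesssim\alpha s^{-r}$, and $I(\overline Y-Q)=e_1+e_2$ with
\[
 \E e_1^4\lesssim\alpha s^{4-r},\qquad \E|e_2|^r\lesssim\beta .
\]
\end{lemma}

Drop the index $i$, and write $A=I_1\overline Y_1$ and
$B=I_2\overline Y_2$. By the lemma, $B=B^\circ+B^\bullet$, where
$B^\circ=I_2Q_2+e_1$ and $B^\bullet=e_2$ satisfy
\begin{equation}\label{eq:split}
 \E|B^\circ|^4\lesssim W,\qquad \E|B^\bullet|^r\lesssim W\tau^{r-4}.
\end{equation}
The variable $A$ has a decomposition of the same type.

\emph{Variance.} The function $\Psi(y)=y^2\min(y^2,\tau^2)$ increases with
$|y|$, so that $A^2[B]_\tau^2\le\Psi(A)+\Psi(B)$. Moreover
$\Psi(2y)\le16\Psi(y)$ and $\Psi(y)\le\min(y^4,\tau^{4-r}|y|^r)$. Hence
\[
 \Psi(B)\le16\big(|B^\circ|^4+\tau^{4-r}|B^\bullet|^r\big),
\]
and likewise for $A$. By \eqref{eq:split},
$\Var\widehat\vartheta\lesssim W/n$.

\emph{Bias.} Given $\xi$, the variables
$I_1,I_2,\overline Y_1,\overline Y_2$ are independent. Therefore
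$\E A[B]_\tau=\E I_1Q_1[B]_\tau$ and $\E I_1Q_1B=\E I_1I_2Q_1Q_2$, which
gives
\[
 \vartheta-\E\widehat\vartheta
 =\E(1-I_1I_2)Q_1Q_2+\E I_1Q_1(B-[B]_\tau).
\]
By H\"older's inequality and the lemma, the first term is in absolute
value at most
\[
 \kappa^2\,\PP(I_1I_2=0)^{1-2/q}\lesssim(\alpha s^{-r})^{1-2/q}
 \le(Ws^{-4})^{1-2/q}.
\]
For the second term, note that
\[
 |B-[B]_\tau|\le|B^\circ|\one\{|B^\circ|>\tau/2\}
 +|B^\bullet|\one\{|B^\bullet|>\tau/2\}.
\]
Let $q'=q/(q-1)$. Since $q'<r$, \eqref{eq:split} implies
$\E|B-[B]_\tau|^{q'}\lesssim W\tau^{q'-4}$. By H\"older's inequality, the
second term is in absolute value $\lesssim\tau(W\tau^{-4})^{1-1/q}$.
Adding the variance and the squared bias proves the proposition. \qed

\subsection*{Proof of Lemma~\ref{lem:screen}}

We have $D\le\sum_{j>k}(Y_j-Q)^2$, and this sum has $L^{r/2}$ norm at most
$k\sigma^2$. Markov's inequality gives
$\PP(I=0)\le\sigma^rk^{-r/2}s^{-r}\lesssim\alpha s^{-r}$.

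Write $\E_\xi$ and $\PP_\xi$ for conditioning on $\xi$. Let $M$ be the
smallest conditional median of $Y$, and put
\[
 U_j=\frac{Y_j-M}k,\qquad v=k\,\E_\xi|U_1|^r,\qquad
 \lambda=k\,\E_\xi\min(1,U_1^2/s^2)\le k .
\]
Since $\PP_\xi(|Y-Q|\ge|M-Q|)\ge1/2$, we have
$|M-Q|^r\le2\E_\xi|Y-Q|^r$. Hence $\E|U_1|^r\lesssim(\sigma/k)^r$.
Together with Jensen's inequality, this yields
\begin{equation}\label{eq:vl}
 \E v\lesssim\beta,\qquad
 \E\lambda^{r/2}\le k^{r/2}s^{-r}\E|U_1|^r\lesssim\alpha s^{-r}.
\end{equation}

We first show that a block with large $\lambda$ is rarely kept. Form
$\ell=\lfloor(k-1)/2\rfloor\ge k/2-1$ disjoint pairs $(j,j')$ among the
last $k-1$ runs. Then $D\ge\frac12\sum(Y_j-Y_{j'})^2$, the sum being over
these pairs. So $I=1$ implies that the $\ell$ variables
$z=\min(1,(U_j-U_{j'})^2/s^2)$ have a sum at most $2$. As $U_{j'}$ has
conditional median zero,
$\PP_\xi(|U_j-U_{j'}|>t)\ge\frac12\PP_\xi(|U_j|>t)$ for all $t>0$, and
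thus $\E_\xi z\ge\lambda/(2k)$. Using $e^{-z}\le1-z/2$ on $[0,1]$, we get
\begin{equation}\label{eq:keep}
 \PP_\xi(I=1)\le e^2(\E_\xi e^{-z})^\ell
 \le e^2e^{-\ell\lambda/(4k)}\le e^3e^{-\lambda/8}.
\end{equation}

Now $\overline Y-Q=\Sigma_1+\Sigma_2$, where $\Sigma_1$ and $\Sigma_2$ are
the conditionally centered sums, over $j\le k$, of $U_j\one\{|U_j|\le s\}$
and of $U_j\one\{|U_j|>s\}$. Since $k\PP_\xi(|U_1|>s)\le\lambda$,
H\"older's inequality gives
$k\E_\xi U_1^2\one\{|U_1|>s\}\le v^{2/r}\lambda^{1-2/r}$. By Rosenthal's
inequality,
\[
 \E_\xi\Sigma_1^4\lesssim s^{4-r}v+s^4\lambda^2,\qquad
 \E_\xi|\Sigma_2|^r\lesssim v\,(1+\lambda^{r/2-1}).
\]
Put $e_1=I\Sigma_1$ and $e_2=I\Sigma_2$. Given $\xi$, the indicator $I$ is
independent of both sums. The functions $\lambda^{2-r/2}e^{-\lambda/8}$
and $\lambda^{r/2-1}e^{-\lambda/8}$ are bounded on $[0,\infty)$, so
\eqref{eq:keep} gives
\[
 \E_\xi e_1^4\lesssim s^{4-r}v+s^4\lambda^{r/2},\qquad
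 \E_\xi|e_2|^r\lesssim v .
\]
We conclude by \eqref{eq:vl} and $\beta\le\alpha$. \qed

\section{Proof of Theorem~\ref{thm}}

Substituting \eqref{eq:ab} and \eqref{eq:thr} shows that, for every
$\delta\in[n^{-1/2},1]$,
\begin{equation}\label{eq:ident}
 \frac{\alpha s_\delta^{4-r}}{n\delta^2}
 =\Big(\frac{R_1}{\delta^2}\Big)^{\frac{qr+4q-4r}{8q-16}},\qquad
 \frac{\beta\tau_\delta^{4-r}}{n\delta^2}
 =\Big(\frac{R_2}{\delta^2}\Big)^{\frac{qr+2q-2r}{6q-8}} .
\end{equation}
Both exponents are positive.

\subsection*{Part (a)}

If $R=1$, there is nothing to prove, since $\widehat S_u$ and $S_u$ lie in
$[0,1]$. Otherwise $\delta^2=\max(1/n,R_1,R_2)$, and \eqref{eq:ident}
gives $W\le3n\delta^2$. The thresholds satisfy
\[
 (n\delta^2s_\delta^{-4})^{1-2/q}=\delta,\qquad
 \tau_\delta(n\delta^2\tau_\delta^{-4})^{1-1/q}=\delta .
\]
Each component of $\widehat\theta$ has the form \eqref{eq:est}. For the
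second one, this is because $\varphi_2\equiv1$ has screened mean $1$ and
$\tau_\delta\ge1$. Proposition~\ref{prop:main} therefore yields
$\E\|\widehat\theta-\theta\|^2\lesssim\delta^2$. It remains to show that
\begin{equation}\label{eq:lip}
 |\bar g(x)-S_u|\le8(\kappa+1)\|x-\theta\|
 \qquad\text{for all }x\in\mathbb R^3 .
\end{equation}
We may assume that $d=\|x-\theta\|\le1/(8\kappa+8)$. As
$|\theta_2|\le\kappa$, the numerator $x_3-x_2^2$ and the denominator
$x_1-x_2^2$ differ from their true values by amounts $d_3$ and $d_1$ with
$|d_1|,|d_3|\le(2\kappa+2)d\le1/4$. In particular $x_1-x_2^2\ge1/2$, and
\[
 \Big|\frac{x_3-x_2^2}{x_1-x_2^2}-S_u\Big|
 =\frac{|d_3-S_ud_1|}{x_1-x_2^2}\le8(\kappa+1)d .
\]
Projecting onto $[0,1]$ does not increase the error, which proves
\eqref{eq:lip}. \qed

\subsection*{Part (b)}

For a probability law $F$ on $\mathbb R$, let $\mu(F)$ be its mean and
$\nu(F)$ its $r$th absolute central moment. We consider finitely supported
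signed measures $\Lambda$ on the set of laws with $\nu(F)<\infty$. We
write $\langle F\rangle$ for the unit mass at the law $F$, and
\[
 \Lambda(\psi)=\int\psi(F)\,\Lambda(dF),\qquad
 \Lambda^{(m)}=\int F^{\otimes m}\,\Lambda(dF).
\]
The Dirac law at $y\in\mathbb R$ is denoted by $\Delta_y$.

Say that $\delta>0$ is \emph{hidden with constant $K$} if there are such
measures $\Lambda$ and $\Pi$, with $|\Lambda|\le\Pi$, for which
\begin{align}
 &\Lambda(1)=0,\qquad\Lambda(\mu^2)\ge\delta,\tag{H1}\label{H1}\\
 &\Pi\big(1+|\mu|^q+\nu/\sigma^r\big)\le K,\tag{H2}\label{H2}\\
 &\int\Big(\frac{d\Lambda^{(m)}}{d\Pi^{(m)}}\Big)^2d\Pi^{(m)}\le\frac Kn .
 \tag{H3}\label{H3}
\end{align}

\begin{lemma}\label{lem:red}
If $\delta$ is hidden with constant $K$, then
$\mathcal R^*(n,m,\sigma)\ge2^{-11}K^{-2}\delta^2$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
If $1/n\le\delta^2\le\min(1,R_1)$, then $\delta$ is hidden with constant
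$9$.
\end{lemma}

\begin{lemma}\label{lem:chain}
If $1/n\le\delta^2\le\min(1,R_2)$, then $\delta$ is hidden with a constant
that depends only on $q$ and $r$.
\end{lemma}

The number $n^{-1/2}$ is hidden with constant $3$: take
$\Pi=\langle\Delta_1\rangle+\langle\Delta_0\rangle$ and
$\Lambda=n^{-1/2}(\langle\Delta_1\rangle-\langle\Delta_0\rangle)$. Hence
$\mathcal R^*\gtrsim1/n$. For $i=1,2$, either $\min(1,R_i)\le1/n$, or the
lemmas apply with $\delta^2=\min(1,R_i)$. In both cases
$\mathcal R^*\gtrsim\min(1,R_i)$. Thus $\mathcal R^*\gtrsim R$, and part
(a) gives the converse inequality. \qed

\subsection*{Proof of Lemma~\ref{lem:red}}

Let $c=1/(16K)$. By \eqref{H1} and \eqref{H2},
\[
 \Pi_\pm=(1-c\,\Pi(1))\langle\Delta_0\rangle+c\,(\Pi\pm\Lambda)
\]
are probability measures. Let $p_\pm$ be the densities of $\Pi_\pm^{(m)}$
with respect to a common dominating measure. By \eqref{H3},
\[
 \int(\sqrt{p_+}-\sqrt{p_-})^2\le\int\frac{(p_+-p_-)^2}{p_++p_-}
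 \le\frac{2cK}n=\frac1{8n}.
\]
This squared Hellinger distance is subadditive over products, and its
square root bounds the total variation distance. So the $2n$-fold products
of $\Pi_+^{(m)}$ and $\Pi_-^{(m)}$ are at total variation distance at most
$1/2$.

Modify $\Pi_\pm$ by replacing $F$ with its mirror image with probability
$1/2$. This multiplies each $m$-sample by an independent sign, so the
bound $1/2$ remains valid. Now $\Pi_\pm(\mu)=0$,
$\Pi_\pm(|\mu|^q)\le1/8$ and $\Pi_\pm(\nu)\le\sigma^r/8$. The numbers
$V_\pm=\Pi_\pm(\mu^2)$ lie in $[0,1/8]$, and $V_+-V_-\ge2c\delta$. Hence
$S_\pm=1/(1+V_\pm)$ satisfy $S_--S_+\ge c\delta$.

Suppose, without loss of generality, that the two continuous inputs are
$X_1$ and $X_2$, with $1\in u$ and $2\notin u$. Choose a function $\sg$
such that $\sg(X_1)=\pm1$ with equal probabilities. Cut the range of $X_2$
into $N$ intervals of probability $1/N$, and draw $F_1,\dots,F_N$
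independently from $\Pi_\pm$. Consider the random model whose output is
$\sg(x_1)$ plus a draw from $F_l$ when $x_2$ lies in the $l$th interval.
Its index is $S_u=1/(1+V)$, where $V$ is the empirical variance of
$\mu(F_1),\dots,\mu(F_N)$.

Let $N\to\infty$ with everything else fixed. By the law of large numbers
and $\kappa\ge2$, the model belongs to $\mathcal M(\sigma)$ with
probability tending to one, and $S_u\to S_\pm$ in probability. Also, with
probability tending to one, the $2n$ explored values of $X_2$ fall in
different intervals. Given such input points, and after the known signs
are subtracted, the $2n$ samples of size $m$ are independent with law
$\Pi_\pm^{(m)}$. The laws of the data thus converge in total variation to
two laws $\PP_\pm$ at distance at most $1/2$.

Let $\widehat S$ be an estimator; we may assume that it takes values in
$[0,1]$. Averaging its risk over the two random models and letting
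$N\to\infty$, we obtain
\begin{align*}
 \sup_{\mathcal M(\sigma)}\E(\widehat S-S_u)^2
 &\ge\frac12\sum_\pm\E_\pm(\widehat S-S_\pm)^2\\
 &\ge\frac{(S_+-S_-)^2}4\int\min(d\PP_+,d\PP_-)\ge\frac{c^2\delta^2}8 .
\end{align*}
This is the announced bound. \qed

\subsection*{Proof of Lemma~\ref{lem:gauss}}

Let $s=s_\delta$, $\varepsilon=n\delta^2s^{-4}=\delta^{q/(q-2)}$ and
$t=\varepsilon^{-1/q}$. Then $1/n\le\delta^2\le\varepsilon\le1$ and
$\varepsilon t^2=\delta$. Let $F_y$ be the normal law with mean $y$ and
variance $ms^2$, and put
\[
 \Lambda=\varepsilon\big(\tfrac12\langle F_t\rangle
 +\tfrac12\langle F_{-t}\rangle-\langle F_0\rangle\big),\qquad
 \Pi=|\Lambda| .
\]
Condition \eqref{H1} holds, $\Pi(1)\le2$ and $\Pi(|\mu|^q)=1$. Since
$\delta^2\le R_1$, \eqref{eq:ident} gives $\varepsilon s^r\le\alpha$.
Hence $\Pi(\nu)\le6\varepsilon m^{r/2}s^r\le6\sigma^r$, which proves
\eqref{H2}.

Put $z=t^2/s^2$. Then
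$\varepsilon z^2=\delta^2/(\varepsilon s^4)=1/n$, and so $z\le1$. The
likelihood ratios $L_\pm$ of $F_{\pm t}^{\otimes m}$ with respect to
$F_0^{\otimes m}$ satisfy $\E L_\pm^2=e^z$ and $\E L_+L_-=e^{-z}$ under
the latter law. As $\Pi^{(m)}\ge\varepsilon F_0^{\otimes m}$, the integral
in \eqref{H3} is at most
$\varepsilon(\cosh z-1)\le\varepsilon z^2=1/n$. \qed

\subsection*{Proof of Lemma~\ref{lem:chain}}

The idea is the following. If the mean of a law is carried by a rare jump,
its square shows in the data only through samples that contain at least
two jumps. Such samples can be masked by centered laws that jump often,
and masking works best for large jumps. On the other hand, the moment
conditions let only smaller jumps carry a squared mean of total size
$\delta$. We connect the two sizes by a telescoping sum.

\medskip\noindent\emph{Step 1: parameters.}
Let $\tau=\tau_\delta$, $\varepsilon=n\delta^2\tau^{-4}$ and
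$b=\delta/(\varepsilon\tau^2)=\tau^2/(n\delta)$. Then
\begin{equation}\label{eq:par}
 \varepsilon\tau^r\le\beta,\qquad\varepsilon(b\tau)^q=1,\qquad
 \varepsilon^{(q-2)/q}\le b\le1 .
\end{equation}
The first relation follows from \eqref{eq:ident} and $\delta^2\le R_2$,
and the second from \eqref{eq:thr}. For the third, note that
$\varepsilon^{(q-2)/q}=\varepsilon(b\tau)^2=b\delta\le b$ and
$b^{3q-4}=n^{2-q}\delta^{-q}\le n^{2-q/2}\le1$. Let $L\ge0$ be the integer
such that
\[
 2^{L(q-2)}\le1/b<2^{(L+1)(q-2)} .
\]
By \eqref{eq:par}, $\varepsilon4^L\le b^{q/(q-2)}b^{-2/(q-2)}=b$. Put
\[
 J_j=\tau(-1/2)^j,\qquad v_j=2^{-j/4},\qquad w_j=b\,2^{j/4}.
\]
For $0\le j\le L$ we have $b\le w_j\le v_j\le1$, $v_jw_j=b$ and
$\delta J_j^{-2}=\varepsilon b4^j$.

\medskip\noindent\emph{Step 2: a telescoping identity.}
Let $H_j=\Delta_{mJ_j}-\Delta_0$, and define
\[
 F_j(v,w)=\Delta_0+\frac vm(H_j+2H_{j+1})+\frac wmH_j,\qquad
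 P_j(v,w)=F_j(v,w)^{\otimes m}.
\]
For $v,w\in[0,1/10]$, $F_j(v,w)$ is a probability law. Using
$J_j+2J_{j+1}=0$, $r\ge2$ and \eqref{eq:par}, we find
\begin{equation}\label{eq:mom}
 \mu(F_j(v,w))=wJ_j,\qquad
 \frac{\nu(F_j(v,w))}{\sigma^r}\lesssim\frac{(v+w)|J_j|^r}\beta
 \le\frac{v+w}{\varepsilon4^j}.
\end{equation}
The map $P_j$ is a polynomial in $(v,w)$ whose coefficients are signed
measures. All its derivatives below are taken at $(0,0)$. From
$F_j(z,-z)=F_{j+1}(0,2z)$ we get
$(\partial_v-\partial_w)^2P_j=4\partial_w^2P_{j+1}$. Dividing by
$J_j^2=4J_{j+1}^2$ and summing over $j<L$ yields
\begin{equation}\label{eq:tele}
 \sum_{j<L}J_j^{-2}(2\partial_v\partial_w-\partial_v^2)P_j
 +J_L^{-2}\partial_w^2P_L=\tau^{-2}\partial_w^2P_0 .
\end{equation}

\medskip\noindent\emph{Step 3: the measures.}
We replace the derivatives on the left of \eqref{eq:tele} by one-sided
finite differences. Let $\ell_0,\dots,\ell_9$ be the Lagrange polynomials
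of the nodes $z_l=l/90$, $l=0,\dots,9$. For $i\in\{1,2\}$ and
$0<\eta\le1$, put
\[
 D^i_\eta f=\eta^{-i}\sum_{l=0}^9\ell_l^{(i)}(0)f(\eta z_l),\qquad
 D^0f=f(0).
\]
Then $D^i_\eta f=f^{(i)}(0)$ for polynomials of degree at most $9$, and
\begin{equation}\label{eq:fd}
 |D^i_\eta(z\mapsto z^d)|\lesssim\eta^8\,10^{-d}\qquad\text{for }d\ge10 .
\end{equation}
Define signed measures $\Lambda_0,\dots,\Lambda_L$ by
\begin{align*}
 \Lambda_j(\psi)&=\delta J_j^{-2}
 \big(2D^1_{v_j}\otimes D^1_{w_j}-D^2_{v_j}\otimes D^0\big)(\psi\circ F_j),
 \qquad j<L,\\
 \Lambda_L(\psi)&=\delta J_L^{-2}\big(D^0\otimes D^2_b\big)(\psi\circ F_L),
\end{align*}
where the first factor acts on $v$ and the second on $w$. All nodes lie in
$[0,1/10]^2$, so these measures are carried by probability laws. The
masking laws are $G_j=F_j(1/10,0)$. Put
\[
 \Lambda=\sum_{j=0}^L\Lambda_j,\qquad
 \Pi=\sum_{j=0}^L\big(|\Lambda_j|+\varepsilon2^j\langle G_j\rangle\big).
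\]
The differences are exact on the constant $1$ and on
$\mu^2\circ F_j=w^2J_j^2$. Hence $\Lambda(1)=0$, $\Lambda_j(\mu^2)=0$ for
$j<L$, and $\Lambda_L(\mu^2)=2\delta$. This proves \eqref{H1}.

\medskip\noindent\emph{Step 4: proof of \eqref{H2}.}
Let $j<L$. Since $v_j^{-2}\le(v_jw_j)^{-1}=1/b$, we have
$|\Lambda_j|(1)\lesssim\varepsilon4^j$. On the support of $\Lambda_j$,
$v\le v_j$ and $w\le w_j\le v_j$. By \eqref{eq:mom} and \eqref{eq:par},
\[
 |\Lambda_j|(|\mu|^q)\lesssim\varepsilon4^j(b\tau)^q2^{-3jq/4}\le2^{-j},
 \qquad|\Lambda_j|(\nu/\sigma^r)\lesssim2^{-j/4}.
\]
On the support of $\Lambda_L$, $v=0$ and $w\le b$. In the same way,
\[
 |\Lambda_L|(1)\lesssim\frac{\varepsilon4^L}b\le1,\qquad
 |\Lambda_L|(|\mu|^q)\lesssim\frac{2^{-L(q-2)}}b\le2^{q-2},\qquad
 |\Lambda_L|(\nu/\sigma^r)\lesssim1 .
\]
Finally, $\mu(G_j)=0$, $\varepsilon2^j\nu(G_j)/\sigma^r\lesssim2^{-j}$,
and $\sum_{j\le L}\varepsilon4^j\lesssim\varepsilon4^L\le1$. Summing these
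bounds over $j$ gives \eqref{H2}.

\medskip\noindent\emph{Step 5: proof of \eqref{H3}.}
For a complex measure $P$ on $\{0,mJ_j,mJ_{j+1}\}^m$, let
\[
 \|P\|_j^2=\sum_y\frac{|P(y)|^2}{G_j^{\otimes m}(y)} .
\]
Let $v,w$ be complex with $|v|,|w|\le1$. At each of the three atoms,
$G_j\ge1/(10m)$ and $|F_j(v,w)-G_j|\le5/m$. Both measures have total mass
one, so
\[
 \|P_j(v,w)\|_j^2
 =\Big(1+\sum_y\frac{|F_j(v,w)(y)-G_j(y)|^2}{G_j(y)}\Big)^m\lesssim1 .
\]
By Cauchy's formula, all coefficients of the polynomial $P_j$ have norm
$\lesssim1$. Apply the finite differences to $P_j$ monomial by monomial.
They are exact unless one of the two degrees is at least $10$, and all the
steps used in $\Lambda_j$ are at most $v_j$. By \eqref{eq:fd},
$\Lambda_j^{(m)}$ equals $\delta$ times the term of index $j$ on the left
of \eqref{eq:tele}, plus a remainder $E_j$ with
\[
 \|E_j\|_j\lesssim\delta J_j^{-2}v_j^8=\delta\tau^{-2}.
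\]
By \eqref{eq:tele}, the main terms add up to
$\delta\tau^{-2}\partial_w^2P_0$. The norm $\|\cdot\|_0$ of this measure
is also $\lesssim\delta\tau^{-2}$, so we include it in $E_0$. Then
$\Lambda^{(m)}=\sum_jE_j$, while
$\Pi^{(m)}\ge\sum_j\varepsilon2^jG_j^{\otimes m}$. The Cauchy--Schwarz
inequality, applied at each point $y$, gives
\[
 \sum_y\frac{\Lambda^{(m)}(y)^2}{\Pi^{(m)}(y)}
 \le\sum_{j=0}^L\frac{\|E_j\|_j^2}{\varepsilon2^j}
 \lesssim\frac{\delta^2}{\varepsilon\tau^4}=\frac1n .
\]
This is \eqref{H3}. None of the constants involves $\kappa$. \qed

\section{Proofs of the corollaries and of Proposition~\ref{prop:usual}}

\subsection*{Proof of Corollary~\ref{cor:two}}

For $r=2$, we have $\alpha=\beta$ and
\[
 R_2=\frac\rho m\Big(\frac\rho{nm}\Big)^{\frac{q-2}{2q-2}}
 =\Big(\frac1n\Big)^{\frac{q-2}{2q-2}}
  \Big(\Big(\frac\rho m\Big)^{3-4/q}\Big)^{\frac q{2q-2}} .
\]
The last expression is a weighted geometric mean, which gives the stated
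inequality. It remains to show that $R_1$ can be omitted. We may assume
that $R_2<1$. Let $\delta^2=\max(1/n,R_2)$. Since $n\delta^2\ge1$,
$\delta\le1$ and $q\ge4$,
\[
 s_\delta=(n\delta^2)^{\frac14}\delta^{-\frac q{4q-8}}
 \le(n\delta^2)^{\frac{q-1}{3q-4}}\delta^{-\frac q{3q-4}}=\tau_\delta .
\]
Hence $\alpha s_\delta^2\le\beta\tau_\delta^2\le n\delta^2$, and
\eqref{eq:ident} gives $R_1\le\delta^2$. \qed

\subsection*{Proof of Corollary~\ref{cor:alloc}}

Let $m_1$ and $m_2$ be the last two terms of the maximum in
\eqref{eq:mopt}. Solving for $m$ shows that, for real $n,m>0$,
\begin{equation}\label{eq:cross}
 R_1\le\frac1n\iff m\ge\sigma^2n^{a_1},\qquad
 R_2\le\frac1n\iff m\ge\sigma^{\frac r{r-1}}n^{a_2},
\end{equation}
and that equality on one side means equality on the other. If
$m=m_{opt}(T)\le T$ and $n=\lfloor T/m\rfloor$, both conditions hold. Then
$R=1/n\le2m/T$, the thresholds \eqref{eq:thr} reduce to
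\eqref{eq:universal}, and Theorem~\ref{thm}(a) gives the upper bound. If
$m_{opt}(T)>T$, the upper bound is trivial.

For the lower bound, note that $1/n$, $R_1$ and $R_2$ decrease with $n$.
We may therefore replace $n$ by the real number $T/m$. Then $R_1$ and
$R_2$ are negative powers of $m$, up to factors that do not depend on $m$;
for $R_2$, this is because $(r-1)(3q-4)>qr-q-r$. By \eqref{eq:cross},
$R_i=m_i/T$ at $m=m_i$. Hence $\max(m/T,R_i)\ge m_i/T$ for every $m$.
Since also $m/T\ge2/T$, Theorem~\ref{thm}(b) completes the proof. \qed

\subsection*{Proof of Proposition~\ref{prop:usual}}

Take $X_1$, $X_2$ and $\sg$ as in the proof of Lemma~\ref{lem:red}. Let
$E$ be a set with
$\PP(X_2\in E)=\varepsilon=\frac13(nm)^{-r/2}\le1/(6n)$, and consider
\[
 \varphi(x,Z)=\sg(x_1)+\sqrt{nm}\,\one\{x_2\in E\}\,Z,
 \qquad Z\sim\mathcal N(0,1).
\]
This model belongs to $\mathcal M(1)$, and $S_u=1$. With probability
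$n\varepsilon(1-\varepsilon)^{2n-1}\ge2n\varepsilon/3$, exactly one of the
$2n$ points has $x_2\in E$, and it is one of the $\X^{(i)}$. At that
point, $\widehat Q_m=\pm1+\sqrt n\,G$ and $V_i=nm\,\chi$. Here $G$ is
standard normal, and $\chi$ is nonnegative, has mean one and is
independent of $G$. The event $\{G\ge5,\ \chi\le2\}$ has probability at
least $\PP(G\ge5)/2$. On this event, with or without the correction,
\[
 \check\theta_1+h\ge(G-1)^2-2\ge2(1+G)\ge2\check\theta_3 ,
\]
which implies $\check S_u\le1/2$. The worst-case MSE is therefore
$\gtrsim n(nm)^{-r/2}$. By Theorem~\ref{thm}(b) it is also $\gtrsim1/n$.
The geometric mean of these two bounds is $(nm)^{-r/4}$. \qed

\section{Rosenthal's inequality}\label{app:ros}

\begin{lemma}[\citealp{rosenthal}]
For each $t\ge2$ there is a constant $C_t$ with the following property. If
$U_1,\dots,U_k$ are independent copies of a variable $U$ with
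$\E|U|^t<\infty$, then
\[
 \E\Big|\sum_{j=1}^k(U_j-\E U)\Big|^t
 \le C_t\Big(k\,\E|U|^t+(k\,\E U^2)^{t/2}\Big).
\]
\end{lemma}

\end{document}
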